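# A Short Proof of Graph Recovery for Nonparanormal Neighborhood Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Roeder and Liu (2014) show that neighborhood pursuit recovers a nonparanormal graph when it is applied to a positive semidefinite projection of the transformed Kendall's tau matrix. We give a short, self-contained proof of their theorem. Positive semidefiniteness bounds the size of every solution, and this bound allows the optimality conditions to be read with the true correlation matrix in place of its estimate. One block elimination then finishes the argument. We construct no auxiliary solution, invert no estimated matrix, and use no restricted eigenvalue or compatibility bound. The theorem follows with its original constants, and five of its six sample size requirements turn out to be unnecessary.

## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent after conditioning on all the others. For Gaussian data, neighborhood pursuit estimates the graph by solving one lasso problem per node (Meinshausen and Bühlmann, 2006). The nonparanormal model allows an unknown monotone transformation of each coordinate (Liu et al., 2009), and its correlation matrix can be estimated from ranks (Liu et al., 2012; Xue and Zou, 2012). Since the rank-based estimate may be indefinite, Zhao et al. (2014) project it onto the positive semidefinite cone before running neighborhood pursuit. Their main result, Theorem 4.3, states that this procedure finds the graph with high probability.

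The difficulty is that the assumptions concern the true correlation matrix, whereas the lasso is computed from an estimate. We know of two established ways to bridge this gap.

(i) One can solve the lasso on the true support and certify that the result solves the full problem (Zhao and Yu, 2006; Wainwright, 2009). Zhao et al. (2014) take this route, which requires them to transfer the assumptions to the estimated matrix through perturbation bounds for inverses and products. Datta and Zou (2017) use such bounds for the closely related CoCoLasso.

(ii) One can keep the true matrix in the optimality conditions and regard the matrix error as additional noise (van de Geer and Bühlmann, 2009, §§6, 10 and 11). This noise is controlled by an $\ell_1$ estimation error bound, which rests on a compatibility condition and on its stability under perturbation.

In this paper, we follow the second route and remove its preparatory theory. The observation is that the theorem does not need a preliminary bound showing that the solution is *accurate*. It only needs the solution to be *not too large*, and this takes one inequality. The resulting proof of the deterministic part has three short steps.

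The individual devices are known. The block elimination comes from Lemmas 6.1 and 6.2 of van de Geer and Bühlmann (2009), which treat the noiseless lasso. Bounding the $\ell_1$ norm of a solution by a multiple of the true norm is a standard consequence of comparing objective values; see, e.g., Belloni et al. (2014). Controlling a matrix error by its largest entry times an $\ell_1$ norm is central to Rosenbaum and Tsybakov (2010). Our contribution is to show that these three devices alone give the theorem, under weaker hypotheses.

We recall the model in §2 and the estimator in §3. We state the results in §4 and compare the proofs in §5. All proofs are in the appendices, and the only concentration result they import is the bounded differences inequality.

## 2 Background

For a matrix $\mathbf A$, write $\|\mathbf A\|_{\max}=\max_{j,k}|\mathbf A_{jk}|$ and $\|\mathbf A\|_\infty=\max_j\sum_k|\mathbf A_{jk}|$. For any vector $x$, we then have
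$$
\|\mathbf Ax\|_\infty\le\|\mathbf A\|_{\max}\|x\|_1
\quad\text{and}\quad
\|\mathbf Ax\|_\infty\le\|\mathbf A\|_\infty\|x\|_\infty .
$$
Index sets in subscripts select subvectors and submatrices, and $\backslash j$ stands for all indices other than $j$. The $j$th column of $\mathbf A$ is $\mathbf A_{\cdot j}$, and the $j$th coordinate vector is $e_j$. Throughout, $n,d\ge2$.

### 2.1 The Nonparanormal Model

**Definition 2.1.** *Let $\Sigma^*$ be a positive definite $d\times d$ correlation matrix, and let $f_1,\dots,f_d$ be nondecreasing functions. We write $X\sim NPN(f,\Sigma^*)$ when $(f_1(X_1),\dots,f_d(X_d))^T\sim N(0,\Sigma^*)$.*

The graph joins distinct nodes $j$ and $k$ when $\Omega^*_{jk}\ne0$, where $\Omega^*=(\Sigma^*)^{-1}$. Its adjacency matrix is $\mathbf E^*$. The nodes other than $j$ split into the neighbors $I_j$ and the non-neighbors $J_j$.

### 2.2 The Transformed Kendall's tau Matrix

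Given independent copies $x^1,\dots,x^n$ of $X$, set $\widehat{\mathbf S}_{jj}=1$ and, for $j\neq k$,
$$
\widehat{\mathbf S}_{jk}=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad
\widehat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}\big\{(x^i_j-x^{i'}_j)(x^i_k-x^{i'}_k)\big\}.
$$
The following bound is due, up to constants, to Liu et al. (2012). Appendix D contains a proof.

**Lemma 2.2.** *If $X\sim NPN(f,\Sigma^*)$, then for every $t>0$,*
$$
\mathbb P\big(\|\widehat{\mathbf S}-\Sigma^*\|_{\max}>t\big)\le d^2\exp\Big(-\frac{nt^2}{2\pi^2}\Big).
$$

In particular, there is a universal constant $\kappa_1$, for example $\pi\sqrt{10}$, such that $\|\widehat{\mathbf S}-\Sigma^*\|_{\max}\le\kappa_1\sqrt{\log d/n}$ with probability at least $1-d^{-3}$.

## 3 Methodology

We study the two-stage estimator of Zhao et al. (2014) without modification.

### 3.1 Positive Semidefinite Projection

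For $\mu>0$, the smoothing of Nesterov (2005) replaces the max norm by
$$
\|\mathbf A\|_{\max}^\mu=\max\Big\{\sum_{j,k}\mathbf U_{jk}\mathbf A_{jk}-\frac\mu2\sum_{j,k}\mathbf U_{jk}^2\ :\ \sum_{j,k}|\mathbf U_{jk}|\le1\Big\}.
$$
The subtracted term lies between $0$ and $\mu/2$, so
$$
\|\mathbf A\|_{\max}-\mu/2\le\|\mathbf A\|^\mu_{\max}\le\|\mathbf A\|_{\max}.\tag{3.1}
$$
The first stage computes
$$
\widetilde{\mathbf S}\in\operatorname*{argmin}_{\mathbf S\succeq0}\|\widehat{\mathbf S}-\mathbf S\|^\mu_{\max}.\tag{3.2}
$$

### 3.2 Nonparanormal Neighborhood Pursuit

For $\lambda>0$ and each node $j$, the second stage computes
$$
\widehat{\mathbf B}_{\cdot j}\in\operatorname*{argmin}_{\beta\in\mathbb R^d,\ \beta_j=0}\ \beta^T\widetilde{\mathbf S}\beta-2\widetilde{\mathbf S}_{\cdot j}^T\beta+\lambda\|\beta\|_1.\tag{3.3}
$$
The estimated adjacency matrix has $\widehat{\mathbf E}_{jk}=1$ exactly when $\widehat{\mathbf B}_{jk}$ or $\widehat{\mathbf B}_{kj}$ is nonzero. Substituting $u=e_j-\beta$ and adding the constant $\widetilde{\mathbf S}_{jj}+\lambda$ turns (3.3) into
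$$
\min_{u\in\mathbb R^d,\ u_j=1}\ u^T\widetilde{\mathbf S}u+\lambda\|u\|_1.\tag{3.4}
$$
The objectives in (3.2) and (3.4) are continuous and coercive, so minimizers exist. Our results hold for every choice of minimizers.

The population coefficients are $\mathbf B^*_{\backslash j,j}=(\Sigma^*_{\backslash j,\backslash j})^{-1}\Sigma^*_{\backslash j,j}$ and $\mathbf B^*_{jj}=0$. Thus $v=e_j-\mathbf B^*_{\cdot j}$ satisfies
$$
v_j=1\quad\text{and}\quad(\Sigma^*v)_{\backslash j}=0.\tag{3.5}
$$
It follows that $v$ is a nonzero multiple of $\Omega^*_{\cdot j}$, so the support of $\mathbf B^*_{\cdot j}$ is $I_j$.

## 4 Statistical Theory

We begin with the accuracy of the projection, which is Theorem 4.1 of Zhao et al. (2014).

**Theorem 4.1.** *Every solution of (3.2) satisfies*
$$
\|\widetilde{\mathbf S}-\Sigma^*\|_{\max}\le2\|\widehat{\mathbf S}-\Sigma^*\|_{\max}+\mu/2.\tag{4.1}
$$
*Hence, if $X\sim NPN(f,\Sigma^*)$ and $\mu=\kappa_2\sqrt{\log d/n}$ for a constant $\kappa_2>0$, then with $\kappa_3=2\kappa_1+\kappa_2/2$,*
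$$
\mathbb P\Big(\|\widetilde{\mathbf S}-\Sigma^*\|_{\max}\le\kappa_3\sqrt{\log d/n}\Big)\ge1-d^{-3}.\tag{4.2}
$$

Appendix A gives the proof. From now on, $\mu$ is chosen in this way, and $\kappa_3$ may be any constant for which (4.2) holds.

For graph recovery, define
$$
s=\max_j|I_j|\quad\text{and}\quad\tau=\min_{\mathbf E^*_{jk}\neq0}|\mathbf B^*_{jk}|.
$$
As the definition of $\tau$ requires, the graph has at least one edge. We use the assumptions of Zhao et al. (2014): for some $\alpha\in(0,1)$, $\delta>0$ and $\psi<\infty$, and for all $j$,
$$
\begin{aligned}
&\text{Assumption 1:}&&\|\Sigma^*_{J_jI_j}(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\alpha;\\
&\text{Assumption 2:}&&\Lambda_{\min}(\Sigma^*_{I_jI_j})\ge\delta,\qquad\|(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\psi.
\end{aligned}
$$
Here $\Lambda_{\min}$ is the smallest eigenvalue, and conditions on empty blocks are void. The core of the paper is the following deterministic statement.

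**Proposition 4.2.** *Suppose that Assumptions 1 and 2 hold and $0<\lambda\le\tau/\psi$. Put*
$$
R=1+\max_j\|\mathbf B^*_{\cdot j}\|_1\quad\text{and}\quad r=\frac{\lambda(1-\alpha)}{8R}.
$$
*If $\widetilde{\mathbf S}$ is any positive semidefinite matrix with $\|\widetilde{\mathbf S}-\Sigma^*\|_{\max}\le r$, then every solution of (3.3) satisfies $\operatorname{sign}(\widehat{\mathbf B})=\operatorname{sign}(\mathbf B^*)$. In particular, $\widehat{\mathbf E}=\mathbf E^*$.*

We prove this in Appendix B. Combined with Theorem 4.1, it yields the main theorem.

**Theorem 4.3** (Zhao et al., 2014). *Let $X\sim NPN(f,\Sigma^*)$, let Assumptions 1 and 2 hold, and let $0<\lambda\le\min\{\tau/\psi,2\}$. If*
$$
\sqrt{\frac{\log d}{n}}\le\min\left\{\frac{\lambda(1-\alpha)}{26\psi\alpha\kappa_3s},\ \frac{\lambda(1-\alpha)}{26\psi\kappa_3s},\ \frac{\lambda(1-\alpha)}{26(\alpha+1)},\ \frac{\tau}{14\psi^2s\kappa_3},\ \frac{\tau}{14\psi\kappa_3},\ \frac{\delta}{2s\kappa_3}\right\},\tag{4.3}
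$$
*then $\mathbb P(\widehat{\mathbf E}=\mathbf E^*)\ge1-d^{-3}$. Furthermore, $\mathbb P(\widehat{\mathbf E}=\mathbf E^*)\to1$ along any sequence of models satisfying Assumptions 1 and 2 and the following conditions.*

*Condition 1: $\alpha$, $\delta$ and $\psi$ are fixed.*

*Condition 2: $s\log d/(\tau^2n)\to0$ and $s^2\log d/n\to0$.*

*Condition 3: $\lambda/\tau\to0$ and $s^2\log d/(\lambda^2n)\to0$.*

The proof is in Appendix C. It uses only the second entry of the minimum in (4.3). It does not use $\delta$, the restriction $\lambda\le2$, or Condition 2.

## 5 Discussion and Conclusion

Appendix B of Zhao et al. (2014) relies on five lemmas about matrix norms and perturbations. It shows that $\widetilde{\mathbf S}_{I_jI_j}$ is invertible, solves a restricted problem, bounds the errors in $(\widetilde{\mathbf S}_{I_jI_j})^{-1}$ and $\widetilde{\mathbf S}_{J_jI_j}(\widetilde{\mathbf S}_{I_jI_j})^{-1}$, and verifies dual feasibility. None of these steps occurs here. Because we start from an arbitrary minimizer, we also need no uniqueness argument.

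To reach the theorem by the route of van de Geer and Bühlmann (2009), one would derive a compatibility bound from Assumptions 1 and 2, transfer it to $\widetilde{\mathbf S}$, and prove an $\ell_1$ oracle inequality. The single inequality (B.1) replaces all three steps. It is also the only place in Appendix B where $\widetilde{\mathbf S}\succeq0$ is used, so it isolates the statistical role of the projection.

The shorter proof gives a better rate as well. Let $I=I_j$ be nonempty and $b=\mathbf B^*_{I,j}$. By (3.5), $1-b^T\Sigma^*_{II}b=v^T\Sigma^*v\ge0$. The eigenvalues of $(\Sigma^*_{II})^{-1}$ are at most $\psi$, so
$$
\|b\|_1^2\le s\|b\|_2^2\le s\psi\,b^T\Sigma^*_{II}b\le s\psi .
$$
Thus $R\le1+\sqrt{s\psi}$. With this bound in (C.2), and with $\alpha$ and $\psi$ fixed, consistency follows from $\lambda\le\tau/\psi$ and $s\log d/(\lambda^2n)\to0$. Condition 3 has $s^2$ in place of $s$.

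In summary, graph recovery for the projected estimator follows from an entrywise concentration bound, one comparison of objective values, and one block elimination.

## A Proof of Theorem 4.1

*Proof.* The matrix $\Sigma^*$ is feasible in (3.2). By (3.1),
$$
\|\widehat{\mathbf S}-\widetilde{\mathbf S}\|_{\max}-\mu/2\le\|\widehat{\mathbf S}-\widetilde{\mathbf S}\|^\mu_{\max}\le\|\widehat{\mathbf S}-\Sigma^*\|^\mu_{\max}\le\|\widehat{\mathbf S}-\Sigma^*\|_{\max}.
$$
The triangle inequality gives (4.1), and Lemma 2.2 then gives (4.2). ∎

This is essentially the argument of Zhao et al. (2014), with the distances measured from $\widehat{\mathbf S}$, as optimality in (3.2) requires.

## B Proof of Proposition 4.2

*Proof.* Fix $j$, and abbreviate $\Sigma=\Sigma^*$, $I=I_j$ and $J=J_j$. Terms indexed by an empty set are omitted. Put
$$
u=e_j-\widehat{\mathbf B}_{\cdot j},\qquad v=e_j-\mathbf B^*_{\cdot j},\qquad h=u-v,\qquad\mathbf D=\widetilde{\mathbf S}-\Sigma .
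$$
Then $h_j=0$, $h_J=u_J$ and $\|v\|_1\le R$.

**Step 1: The solution is not too large.** By (3.5), $h^T\Sigma v=0$. Also, $\|\mathbf Dv\|_\infty\le rR\le\lambda/8$. Comparing $u$ with $v$ in (3.4), and using $\widetilde{\mathbf S}\succeq0$, we get
$$
\lambda(\|u\|_1-\|v\|_1)\le v^T\widetilde{\mathbf S}v-u^T\widetilde{\mathbf S}u=-h^T\widetilde{\mathbf S}h-2h^T\mathbf Dv\le\frac\lambda4(\|u\|_1+\|v\|_1).\tag{B.1}
$$
Hence $\|u\|_1\le2R$, and the vector $w=(2/\lambda)\mathbf Du$ satisfies
$$
\|w\|_\infty\le\frac{4rR}{\lambda}=\frac{1-\alpha}2=:\eta .
$$

**Step 2: No false neighbor is selected.** Optimality in (3.4) gives $2(\widetilde{\mathbf S}u)_k+\lambda z_k=0$ for $k\ne j$, where $|z_k|\le1$ and $z_ku_k=|u_k|$. By (3.5), $(\widetilde{\mathbf S}u)_k=(\Sigma h)_k+(\mathbf Du)_k$ for these $k$. Therefore
$$
\Sigma_{II}h_I+\Sigma_{IJ}u_J=-\frac\lambda2(z_I+w_I),\tag{B.2}
$$
$$
\Sigma_{JI}h_I+\Sigma_{JJ}u_J=-\frac\lambda2(z_J+w_J).\tag{B.3}
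$$
Let $\mathbf A=\Sigma_{JI}\Sigma_{II}^{-1}$. Subtract $\mathbf A$ times (B.2) from (B.3), and take the inner product with $u_J$. The Schur complement $\Sigma_{JJ}-\mathbf A\Sigma_{IJ}$ is positive semidefinite and $\|\mathbf A\|_\infty\le\alpha$, so
$$
\begin{aligned}
0\le\frac2\lambda u_J^T(\Sigma_{JJ}-\mathbf A\Sigma_{IJ})u_J
&=-\|u_J\|_1-u_J^Tw_J+u_J^T\mathbf A(z_I+w_I)\\
&\le\{-1+\eta+\alpha(1+\eta)\}\|u_J\|_1=-\frac{(1-\alpha)^2}{2}\|u_J\|_1 .
\end{aligned}
$$
Thus $u_J=0$.

**Step 3: Every true neighbor is selected.** With $u_J=0$, equation (B.2) gives
$$
\|h_I\|_\infty\le\frac{\psi\lambda}2(1+\eta)<\psi\lambda\le\tau .
$$
For $k\in I$ we have $|v_k|\ge\tau$, so $u_k$ is nonzero and has the sign of $v_k$. ∎

## C Proof of Theorem 4.3

*Proof.* Let $I=I_j$ be nonempty. All entries of $\Sigma^*$ lie in $[-1,1]$, so $\|(\Sigma^*_{II})^{-1}\Sigma^*_{I,k}\|_\infty\le\psi$ for every $k$. Taking $k\in I$ gives $\psi\ge1$. Taking $k=j$ gives $\|\mathbf B^*_{I,j}\|_\infty\le\psi$, by (3.5). Hence $R\le1+s\psi\le2s\psi$, and
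$$
r\ge\frac{\lambda(1-\alpha)}{16s\psi}.\tag{C.1}
$$
The second entry in (4.3) now implies $\kappa_3\sqrt{\log d/n}\le r$. The first claim follows from (4.2) and Proposition 4.2.

Under Conditions 1 and 3, (C.1) gives $nr^2/\log d\to\infty$. Eventually we therefore have both $\mu\le r$ and $\lambda\le\tau/\psi$. By (4.1), Proposition 4.2 and Lemma 2.2,
$$
\mathbb P(\widehat{\mathbf E}\ne\mathbf E^*)\le\mathbb P\big(\|\widehat{\mathbf S}-\Sigma^*\|_{\max}>r/4\big)\le d^2\exp\Big(-\frac{nr^2}{32\pi^2}\Big)\to0.\tag{C.2}
$$
Since $d\ge2$, this limit holds whether or not $d$ grows. ∎

## D Proof of Lemma 2.2

*Proof.* Fix $j\ne k$ and write $\Sigma^*_{jk}=\cos\theta$ with $\theta\in[0,\pi]$. We first derive the classical formula for the mean of $\widehat\tau_{jk}$ (see Kruskal, 1958).

Let $Y_\ell=\{f_\ell(x^1_\ell)-f_\ell(x^2_\ell)\}/\sqrt2$. Almost surely $Y_\ell\ne0$, and then $Y_\ell$ has the sign of $x^1_\ell-x^2_\ell$ by monotonicity. The pair $(Y_j,Y_k)$ is distributed as the inner products of a standard planar Gaussian vector with two unit vectors at angle $\theta$. By rotational invariance, their signs differ with probability $\theta/\pi$. Hence
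$$
\mathbb E\widehat\tau_{jk}=1-\frac{2\theta}\pi
\quad\text{and}\quad
\sin\Big(\frac\pi2\mathbb E\widehat\tau_{jk}\Big)=\Sigma^*_{jk}.
$$

We now use the bounded differences inequality (McDiarmid, 1989): if a function $g$ of $n$ independent random elements changes by at most $c$ when one argument is replaced, then $\mathbb P(|g-\mathbb Eg|>a)\le2\exp\{-2a^2/(nc^2)\}$ for all $a>0$.

Replacing one observation affects $n-1$ terms in the sum defining $\widehat\tau_{jk}$, each by at most $2$, so we may take $c=4/n$. Since the sine function is $1$-Lipschitz,
$$
\mathbb P\big(|\widehat{\mathbf S}_{jk}-\Sigma^*_{jk}|>t\big)\le\mathbb P\big(|\widehat\tau_{jk}-\mathbb E\widehat\tau_{jk}|>2t/\pi\big)\le2\exp\Big(-\frac{nt^2}{2\pi^2}\Big).
$$
The diagonal entries have no error, and a union bound over the $\binom d2$ pairs completes the proof. ∎

## References

Belloni, A., Chernozhukov, V. and Wang, L. (2014). Pivotal estimation via square-root Lasso in nonparametric regression. *Annals of Statistics* **42** 757–788.

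Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* **45** 2400–2426.

Kruskal, W. (1958). Ordinal measures of association. *Journal of the American Statistical Association* **53** 814–861.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* **40** 2293–2326.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* **34** 1436–1462.

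Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

Rosenbaum, M. and Tsybakov, A. (2010). Sparse recovery under matrix uncertainty. *Annals of Statistics* **38** 2620–2651.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* **3** 1360–1392.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55** 2183–2202.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics* **40** 2541–2571.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* **7** 2541–2563.

Zhao, T., Roeder, K. and Liu, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics* **23** 895–922.
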